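\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbf{P}}
\DeclareMathOperator{\vol}{vol}

\title{The Critical Connectivity Radius of Random Planar Data,\\
by Sorting and Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a study of image segmentation, Murphy stated that there is a unique radius
at which a prescribed majority of $n$ random points in a square lie in one
cluster with probability one half, and that this probability approaches $0$
and $1$ exponentially on the two sides of that radius. A short proof is given.
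Once the sample is sorted into columns, it is uniform on a convex polytope,
most of whose volume lies in a small cube. One application of the
Brunn--Minkowski inequality then gives the theorem, with no percolation theory
and no influence inequality. The bounds hold for every $n\ge 2$ and every
increasing graph property, with an explicit constant and a faster rate.
\end{abstract}

\tableofcontents

\section{Introduction and Related Works}

An image, or any data set projected to the plane, can be segmented by linking
points at distance at most $r$ and calling each connected component an object.
Small radii produce many objects. Large radii produce one object that absorbs
most of the data. For random data, one would like to know how quickly the
first behavior gives way to the second.

In \cite{Cai}, Cai, Jia and Sha treat the corresponding question for sensor
networks, with the density of points as the parameter. They use a hexagonal
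model to obtain a sharp threshold for the event that a fraction
$\rho>\frac12$ of the sensors are connected.

In \cite{Murphy}, Murphy takes the radius as the parameter. The main result
\cite[Thms.~(18,\,24)]{Murphy} is that the event has probability $\frac12$ at
a unique radius $r_0$, and that at any radius $r$ its probability is within
$(\frac12+\epsilon_1)M^{-c|r-r_0|}$ of $0$ or $1$, after a small change in
$\rho$. Here $M$ measures the size of the system. The argument partitions the
region into hexagons, closes the partition into a torus, and applies the
influence inequalities of \cite{Bourgain,Friedgut}. It returns to the square
by crossing estimates and the FKG inequality, converts hexagon counts to point
counts by large deviations, and finally compares the hexagonal model with the
continuum. The proof below needs none of these steps.

In \cite{Goel}, Goel, Rai and Krishnamachari deduce from bottleneck matching
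estimates that every monotone property in the square has threshold width
$O(n^{-1/2}\log^{3/4}n)$. In \cite{Narayanan}, Narayanan uses expansion to
obtain thresholds in the multiplicative sense. Neither statement prevents the
probability from lingering at the value $\frac12$. Murphy's inequalities do:
since $\epsilon_1$ is arbitrary, they force a slope of order at least $\log M$
at $r_0$.

Our ingredients have clear precedents. That a small displacement of the points
can be offset by a small change of radius is the idea of
\cite[Lem.~(2.1)]{Goel}. Matching a sample to a grid through order statistics
appears, in a finer recursive form, in \cite[Sec.~(4)]{Goel}, in the tradition
of \cite{AKT}. Deriving isoperimetry by applying the Brunn--Minkowski
inequality to a set and a ball of large measure is the method of Bobkov
\cite{Bobkov}. What we add is the observation that the matching can be chosen
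so that the relabelled sample is uniform on a \emph{convex} set, which allows
these ideas to be combined.

In sec.~(\ref{proc}), we outline the argument. In sec.~(\ref{rgg}), we fix the
model and state the main theorem, which is proved in sec.~(\ref{sorted}). In
sec.~(\ref{calc}), on which the proof does not depend, we treat a Poisson
number of points and correct two other assertions of \cite{Murphy}.

\section{Procedure}
\label{proc}

Let $T$ be the least radius at which the sample has the desired property. The
critical radius is the median of $T$, and the theorem is a pair of tail bounds
about that median. The function $T$ ignores the labels of the points, and it
changes little if every point moves a little.

We therefore relabel the points by sorting them into columns, and then sorting
each column from bottom to top. The sorted configurations are described by
linear inequalities, and almost all of them are close to one grid. Closeness
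to the grid rules out large deviations of $T$. For small deviations, we move
the configurations with $T\le r_0$ part of the way toward the other
configurations near the grid. This raises $T$ only slightly, while the
Brunn--Minkowski inequality guarantees a definite gain in volume.

\section{Random Geometric Graphs}
\label{rgg}

\subsection{Definitions}

Let $\B=[-\frac12,\frac12]^2$. As in \cite[Sec.~(2)]{Murphy}, the number of
points is fixed at a particular value $n\ge2$, and the sample $\X_n\in\B^n$
consists of $n$ independent uniform points. We write $|\cdot|$ for Euclidean
length in $\mathbb{R}^2$ and $\|\cdot\|$ for the maximum norm on
$\mathbb{R}^{2n}$. Logarithms are natural.

\begin{definition}
For $x=(x_1,\dots,x_n)\in\B^n$, put $x_0=(0,0)$. The graph $G(x;r)$ has
vertices $0,1,\dots,n$, with $i\ne j$ adjacent when $|x_i-x_j|\le r$.
\end{definition}

\begin{definition}
An \emph{increasing property} is a family $\A$ of graphs on $\{0,\dots,n\}$
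which is closed under adding edges and under permuting $1,\dots,n$, and which
contains the complete graph but not the edgeless graph. Given $\A$, set
\[
T(x)=\min_{H\in\A}\ \max_{ij\in E(H)}|x_i-x_j|,
\qquad F(r)=\PP\big(T(\X_n)\le r\big).
\]
\end{definition}

Thus $T(x)\le r$ exactly when $G(x;r)\in\A$, and $F(r)$ is the probability of
the property at radius $r$.

\subsection{Two Important Results}

The proof of the main theorem quotes only the following classical facts.

\begin{theorem}[Brunn--Minkowski; see \cite{Gardner}]
\label{BM}
For non-empty compact sets $A,D\subset\mathbb{R}^d$ and $0<s<1$,
\[
\vol\big((1-s)A+sD\big)\ge\vol(A)^{1-s}\vol(D)^s.
\]
\end{theorem}

\begin{theorem}[Hoeffding \cite{Hoeffding}]
\label{hoeffding}
If $S$ is binomial with parameters $k,p$ and $v>0$, then each of
$\PP(S\ge k(p+v))$ and $\PP(S\le k(p-v))$ is at most $e^{-2kv^2}$.
\end{theorem}

\subsection{The Event}

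Let $\A^r_{[n,\rho]}$ be the event that the component of the origin in
$G(\X_n;r)$ contains at least $\rho n$ sample points. The appendix of
\cite{Murphy} uses the unrooted variant, in which the vertex $0$ is discarded
and some component must contain at least $\rho n$ points. For
$\rho\in(\frac12,1)$ we have $1<\rho n<n$, so both variants are given by
increasing properties. The notation may stand for either.

\subsection{Continuity Results}

\begin{lemma}
\label{continuity}
For every increasing property, $T$ is invariant under relabelling the points,
and $|T(x)-T(y)|\le3\|x-y\|$. The function $F$ is continuous, with
$F(r)\le\pi n^2r^2$ and $F(\sqrt2)=1$. In particular, $F(r_0)=\frac12$ for some
$r_0\in(0,\sqrt2)$.
\end{lemma}

\begin{proof}
Invariance is inherited from $\A$. Replacing $x$ by $y$ changes each distance
by at most $2\sqrt2\|x-y\|$, and maxima and minima preserve this bound. The
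value $T(\X_n)$ is always one of the $\binom{n+1}{2}\le n^2$ distances between
vertices. Each of these has an atomless law, never exceeds $\sqrt2$, and is at
most $r$ with probability at most $\pi r^2$. The assertions about $F$ follow by
a union bound, and $r_0$ exists by the intermediate value theorem.
\end{proof}

\subsection{Continuum Sharp Threshold}

In \cite{Murphy}, $M^2$ denotes both the number of points and the number of
hexagons in a partition of $\B$. To cover both uses, let $M(r)^2$ be the number
of cells meeting $\B$ in a tiling of the plane by regular hexagons of
circumradius $r/4$.

\begin{theorem}[Main theorem]
\label{main}
Let $n\ge2$, $\rho\in(\frac12,1)$ and $c=1/5000$. There is exactly one
$r_0=r_0(n,\rho)>0$ with $\PP(\A^{r_0}_{[n,\rho]})=\frac12$. Let $M$ be any one
of $\sqrt n$, $M(r)$ and $M(r_0)$. Then, for all $\epsilon_1\ge0$ and
$\delta\ge0$,
\begin{align}
\PP(\A^r_{[n,\rho+\delta]})&\le(\tfrac12+\epsilon_1)M^{-c(r_0-r)}
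&&\text{if } 0<r\le r_0,\label{below}\\
\PP(\A^r_{[n,\rho-\delta]})&\ge1-(\tfrac12+\epsilon_1)M^{-c(r-r_0)}
&&\text{if } r\ge r_0.\label{above}
\end{align}
\end{theorem}

It will follow from an estimate with a faster rate. From now on,
\[
w=30\,n^{-1/4}\sqrt{\log n}.
\]

\begin{theorem}
\label{general}
For every increasing property, if $F(r_0)=\frac12$ and $t>0$, then
\[
F(r_0-t)\le\tfrac12e^{-t/(5w)}
\qquad\text{and}\qquad
1-F(r_0+t)\le\tfrac12e^{-t/(5w)}.
\]
\end{theorem}

\section{Sorted Sample Model}
\label{sorted}

\subsection{Definitions}

Let $m=\lceil\sqrt n\,\rceil$. Cut $\{1,\dots,n\}$ into $\lfloor n/m\rfloor$
consecutive blocks of size $m$, adding any remainder to the last block. Call
the blocks \emph{columns}. Each has between $m$ and $2m-1$ members.

\begin{definition}
Write $x_i=(a_i,b_i)$. Let $K$ be the set of $x\in\B^n$ such that, for all
$i<j$,
\[
a_i\le a_j\ \text{ if $i,j$ are in different columns},\qquad
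b_i\le b_j\ \text{ if they are in the same column}.
\]
Let $\mu$ be the uniform probability measure on the compact convex set $K$.
\end{definition}

A configuration with distinct coordinates has exactly one relabelling in $K$:
the abscissas decide which points go to each column, and the ordinates decide
the order within it. Hence the $n!$ relabelled copies of $K$ tile $\B^n$ up to
a null set. Relabelling preserves volume, so the sorted sample $Y\in K$ has
law $\mu$. Since $T(Y)=T(\X_n)$, we have $F(r)=\mu(T\le r)$.

\subsection{Distance to the Grid}

If $i$ is the $j$th member of a column of size $k$, put
$g_i=(\frac in-\frac12,\frac jk-\frac12)$. Let $g=(g_1,\dots,g_n)$.

\begin{lemma}
\label{grid}
For $u\ge4/\sqrt n$, we have
$\PP(\|Y-g\|>u)\le4n\exp(-\tfrac12u^2\sqrt n)$.
\end{lemma}

\begin{proof}
Let $U_{(j)}$ be the $j$th smallest of $k$ independent uniform points of
$[0,1]$. If $U_{(j)}>j/k+u/2$, then fewer than $j$ points lie below $j/k+u/2$.
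If $U_{(j)}<j/k-u/2$, then at least $j$ points lie below $j/k-u/2$. So, by
thm.~(\ref{hoeffding}),
\[
\PP\big(|U_{(j)}-j/k|>u/2\big)\le2e^{-ku^2/2}.
\]
After a shift by $\frac12$, this applies to the $n$ abscissas. It also applies
to the ordinates in each column, because the points are assigned to columns by
their abscissas alone. These samples all have size at least $\sqrt n$, and
they have $2n$ order statistics in total. Thus, outside an event of the stated
probability, none of them deviates by more than $u/2$.

In that case the ordinate of $Y_i$ is within $u/2$ of that of $g_i$. The rank
of the abscissa of $Y_i$ belongs to the same column as $i$, so it differs from
$i$ by at most $2m-2<2\sqrt n$. The abscissa of $Y_i$ is therefore within
$u/2+2/\sqrt n\le u$ of that of $g_i$.
\end{proof}

\subsection{Sharp Threshold Estimates}

\begin{proof}[Proof of Theorem \ref{general}]
Let $f$ be either $T-r_0$ or $r_0-T$. By lem.~(\ref{continuity}), $f$ is
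$3$-Lipschitz, its law under $\mu$ has no atoms, and $\mu(f\le0)=\frac12$.
Writing $t=sw$, it suffices to prove
\begin{equation}
\label{goal}
\mu(f>sw)\le\tfrac12e^{-s/5}\qquad(s>0).
\end{equation}
The set $D_s=\{x\in K:\|x-g\|\le sw/6\}$ is compact and convex, with diameter
at most $sw/3$. Since $5\sqrt{\log2}>4$, we have $w/6\ge4/\sqrt n$. Hence
lem.~(\ref{grid}) gives
\begin{equation}
\label{mass}
1-\mu(D_s)\le4n^{1-25s^2/2}\le4\cdot2^{-11s}\le\tfrac14e^{-s}\qquad(s\ge1).
\end{equation}

Suppose $s\ge1$. As $\mu(D_s)>\frac12$, some point of $D_s$ has $f\le0$.
Therefore $f\le sw$ on all of $D_s$, and (\ref{goal}) follows from
(\ref{mass}).

Suppose $0<s<1$. Put
\[
A=D_1\cap\{f\le0\},\qquad A_s=(1-s)A+sD_1.
\]
By (\ref{mass}), $\mu(D_1)\ge\frac34$, and so $\frac14\le\mu(A)\le\frac12$. By
convexity, $A_s\subseteq D_1\subseteq K$. In particular, $f>0$ on
$A_s\setminus A$. Every point of $A_s$ has the form $x+s(y-x)$ with $x\in A$
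and $y\in D_1$, and the value of $f$ there is at most
$f(x)+3s\|y-x\|\le sw$. Since $\mu$ is a constant multiple of volume on $K$,
thm.~(\ref{BM}) yields
\begin{align*}
\mu(0<f\le sw)\ \ge\ \mu(A_s)-\mu(A)
&\ \ge\ \mu(A)\left[\left(\frac{\mu(D_1)}{\mu(A)}\right)^{s}-1\right]\\
&\ \ge\ \frac14\left[\left(\frac32\right)^{s}-1\right]\ \ge\ \frac{s}{10},
\end{align*}
where the last step uses $\log\frac32>\frac25$. Consequently
$\mu(f>sw)\le\frac12(1-\frac s5)\le\frac12e^{-s/5}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $F(r)=\PP(\A^r_{[n,\rho]})$. Lem.~(\ref{continuity}) supplies $r_0$, and
thm.~(\ref{general}) shows that $F(r)\ne\frac12$ for $r\ne r_0$. Because
\[
\A^r_{[n,\rho+\delta]}\subseteq\A^r_{[n,\rho]}\subseteq\A^r_{[n,\rho-\delta]},
\]
we may assume $\delta=\epsilon_1=0$. We may also assume $r\le\sqrt2$, since
otherwise $F(r)=1$.

The minimum of $e^{y/4}y^{-3/2}$ over $y>0$ is $(e/6)^{3/2}>0.3$. Taking
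$y=\log n$ gives
\[
\frac1{5w}\ge\frac{\log n}{500}=c\log(n^{10}).
\]
Thus thm.~(\ref{general}) implies (\ref{below}) and (\ref{above}) whenever
$1\le M\le n^{10}$. This includes $M=\sqrt n$.

Next suppose $M=M(r)>n^{10}$. The hexagons counted have area $3\sqrt3\,r^2/32$
each and lie in a square of side $1+r\le1+\sqrt2$, so $M\le6/r$. By
lem.~(\ref{continuity}),
\[
F(r)\le\frac{36\pi n^2}{M^2}<\frac{36\pi}{2^8M}<\frac1{2M}.
\]
Hence $r<r_0$, and (\ref{below}) holds because $c(r_0-r)<1$. This also shows
that $M(r_0)\le n^{10}$, which settles the remaining choice of $M$.
\end{proof}

\section{Sharp Threshold and Critical Radius Calculations}
\label{calc}

The number of points in \cite{Murphy} arises as the value of a Poisson
variable, and thm.~(\ref{main}) applies at each value $n\ge2$. One may instead
average over $n$. For the averaged probabilities we prove the inequalities for
$\epsilon_1>0$ and large systems, which is the range in which the argument of
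\cite[Thms.~(36,\,38)]{Murphy} is carried out. We do not claim the case
$\epsilon_1=0$ for this variant.

Cut $\B$ into $k^2$ equal squares. If all of them are occupied, then the graph
of radius $\sqrt5/k$ is connected. Hence
\begin{equation}
\label{cells}
1-\PP\big(\A^{\sqrt5/k}_{[n,\rho]}\big)\le k^2e^{-\lambda/k^2},
\end{equation}
both when $n=\lambda$ is fixed and when $n$ is Poisson with mean $\lambda$.

\begin{proposition}
For each $\epsilon_1>0$ and all sufficiently large $\lambda$, the following
holds when $n$ is Poisson with mean $\lambda$. There is an $r_0$ with
$\PP(\A^{r_0}_{[n,\rho]})=\frac12$, and any such $r_0$ satisfies (\ref{below})
and (\ref{above}) for all $\delta\ge0$ and $1\le M\le\lambda^{10}$.
\end{proposition}

\begin{proof}
Again take $\delta=0$. The probability is a mixture of continuous
non-decreasing functions of $r\ge0$. It is at most $\PP(n\le1)<\frac12$ at
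$r=0$, and it is $1$ for $r\ge\sqrt2$, the empty sample satisfying the event
trivially. So $r_0$ exists.

Put $k=\lceil\lambda^{1/4}\rceil$ and $\eta=\sqrt5/k$. For large $\lambda$, the
right side of (\ref{cells}) is less than
$\frac12\lambda^{-1}\le\frac12M^{-c\sqrt2}$. Hence $r_0<\eta$, and
(\ref{above}) holds for $r\ge\eta$. For $r\le\eta$, we have
$M^{-c|r-r_0|}\ge\lambda^{-\eta}\to1$. Thus
$(\frac12+\epsilon_1)M^{-c|r-r_0|}\ge\frac12$ for large $\lambda$, and both
inequalities follow from monotonicity in $r$.
\end{proof}

Return to fixed $n$, with $F(r)=\PP(\A^r_{[n,\rho]})$. Two statements that
accompany the main theorem in \cite{Murphy} need correction.

\begin{remark}\normalfont
Let $\A^{H_r}_{[n,\rho]}$ be the event obtained by linking points that lie in
equal or touching hexagons of circumradius $r/4$, and let $r_0^*$ be a radius
at which it has probability $\frac12$. Linked points are within distance
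$\theta r$, where $\theta=(2+\sqrt3)/4<1$. So
$\PP(\A^{H_r}_{[n,\rho]})\le F(\theta r)$, and uniqueness of $r_0$ gives
\[
\PP(\A^{H_{r_0}}_{[n,\rho]})<\tfrac12=F(r_0),\qquad r_0^*\ge r_0/\theta>r_0.
\]
The equalities between the two models asserted in
\cite[Thm.~(49), Cor.~(51)]{Murphy} therefore fail.
\end{remark}

\begin{remark}\normalfont
For fixed $\rho$ and $\epsilon\in(0,\frac12)$, let $\Delta$ be the length of
the interval on which $F$ rises from $\epsilon$ to $1-\epsilon$. Taking
$k=\lfloor\sqrt{n/\log n}\rfloor$ in (\ref{cells}) shows that $r_0$ and
$\Delta$ are $O(\sqrt{\log n/n})$. For the unrooted event, more is known: there
is an $a=a(\rho)$ with $F(a/\sqrt n)\to1$ \cite[Chs.~10--11]{Penrose}. That
event requires more than $n/2$ points to have a neighbor, so Markov's
inequality gives $F(r)\le2\pi nr^2$ and $r_0\ge(4\pi n)^{-1/2}$. Hence
$\Delta=O(r_0)$. For this event, the estimate $\Theta(r_0\log^{1/4}n)$ of
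\cite[Thm.~(23)]{Murphy} is thus valid only as an upper bound.
\end{remark}

\section{Conclusions}

Sorting turns a uniform sample in the square into a uniform point of a convex
set that is concentrated near a grid. From this, Hoeffding's inequality and
the Brunn--Minkowski inequality give the uniqueness of the critical radius and
the exponential bounds on both sides of it. For every fixed $n\ge2$, the
allowances $\epsilon_1$ and $\delta$ can be dropped, and the constant does not
depend on $\rho$. The logarithmic rate improves to order
$n^{1/4}/\sqrt{\log n}$, for every increasing property.

\end{document}
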